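# Approximate Greedy Algorithms with Large Random Errors

Claude

*Autonomous unpublished manuscript*

We determine how large the relative errors in the approximate greedy algorithm of Gribonval and Nielsen may be when the atoms are selected exactly and the errors are random. The errors are independent of the past and distributed as an integrable variable $\varepsilon$ with $\mathbb E\log|\varepsilon|<0$, which is the condition for almost sure convergence in dimension one.

Under these assumptions, the algorithm converges almost surely in every dictionary if and only if $\mathbb E\varepsilon^2\le1$. It converges in probability in every dictionary if and only if $\mathbb E|\varepsilon|\le1$ or $\varepsilon\le0$ almost surely. In all other cases we construct a frame and a vector whose residuals, with probability close to one, keep almost all of their norm forever. For dictionaries of coherence less than one, convergence in probability needs no further condition.

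*Key Words:* greedy algorithm, matching pursuit, relative errors, random relaxation, frames, nonlinear approximation

## 1. INTRODUCTION

Let $\mathcal H$ be a real separable Hilbert space and $\mathcal D\subset\mathcal H$ a dictionary, that is, a set of unit vectors whose span is dense. Write $\rho(u)=\sup_{g\in\mathcal D}|\langle u,g\rangle|$. The greedy algorithm repeatedly subtracts from the residual its projection on an atom that attains this supremum. Jones [Jo87] proved that the residuals tend to zero. Temlyakov [Tem00] allowed atoms that attain only a fraction $t_m$ of the supremum, and the admissible sequences $\{t_m\}$ are now known exactly [Tem02, Nov26].

To model finite precision, Gribonval and Nielsen [GN01] also multiplied the $m$-th coefficient by $1+\varepsilon_m$. Their Theorem 2.1 gives convergence in every dictionary provided that

$$\{\varepsilon_m\}\subset[-1,1-\delta]\ \text{ for some }\delta>0,\qquad \sum_m\frac{t_m(1-\varepsilon_m^2)}m=\infty. \tag{1}$$

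Galatenko and Livshits [GL05] added absolute errors. With exact selection, absolute errors of size $o(m^{-1/2})$ are harmless, and this order is sharp [VVS22].

The bound $|\varepsilon_m|\le1$ in [GN01] says precisely that the norm of the residual never grows. Combettes and Madariaga [CM25] passed this bound for a general class of projection methods by taking random relaxation parameters. In our notation their condition is $\mathbb E\varepsilon_m^2\le1$, which says that the squared norm does not grow on average. We ask where convergence actually stops, for the following procedure.

**Random Approximate Greedy Algorithm (RAGA).** Let $\{\mathcal F_m\}$ be a filtration. Let $\varepsilon_m$ be $\mathcal F_m$-measurable, independent of $\mathcal F_{m-1}$, and distributed as a real random variable $\varepsilon$. Given $f\in\mathcal H$, set $f_0=f$, and for $m\ge1$:

1. Choose an $\mathcal F_{m-1}$-measurable $g_m\in\pm\mathcal D$ with $a_m:=\langle f_{m-1},g_m\rangle=\rho(f_{m-1})$.
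2. Set $f_m=f_{m-1}-(1+\varepsilon_m)a_mg_m$.

We say that RAGA($\mathcal D$) converges almost surely, or in probability, if $\|f_m\|\to0$ in that sense for every $f$ and every such choice of atoms. As usual with exact selection, only existing realizations are considered. For a frame the supremum is always attained.

Throughout we write $X=|\varepsilon|$, $X_m=|\varepsilon_m|$, and assume

$$\mathbb EX<\infty,\qquad -\infty\le\mathbb E\log X<0. \tag{2}$$

*Remark 1.1.* If $\mathcal H=\mathbb R$, then $|f_m|=X_1\cdots X_m|f|$. For integrable errors, the second condition in (2) is therefore equivalent to almost sure convergence on the line. It holds automatically when $\mathbb EX\le1$ and $\mathbb P(X=1)<1$.

Under (2), and for $\mathcal H$ of infinite dimension, we prove the following.

* RAGA($\mathcal D$) converges almost surely for every $\mathcal D$ if and only if $\mathbb E\varepsilon^2\le1$.
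* RAGA($\mathcal D$) converges in probability for every $\mathcal D$ if and only if $\mathbb E|\varepsilon|\le1$ or $\mathbb P(\varepsilon>0)=0$.
* RAGA($\mathcal D$) converges in probability whenever $\mathcal D$ has coherence less than one, or splits into orthogonal finite-dimensional blocks.

The second statement is the main result. Convergence survives beyond the range where the energy decreases on average, but in general it ends before the one-dimensional threshold is reached. Section 2 contains the first two statements, the central construction being Theorem 2.3. Section 3 contains the third, and Section 4 discusses some consequences.

## 2. RAGA IN ARBITRARY DICTIONARIES

### 2.1. Sufficient Conditions

**THEOREM 2.1.** *Assume (2) and let $\mathcal D$ be any dictionary. If $\mathbb E|\varepsilon|\le1$, or if $\varepsilon\le0$ almost surely, then RAGA($\mathcal D$) converges in probability. If $\mathbb E\varepsilon^2\le1$, it converges almost surely.*

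The norms $\|f_m\|$ are not monotone, so we work with the residual that an exact $m$-th step would have produced,

$$h_m=f_{m-1}-a_mg_m.$$

Put $h_0=f$ and $a_0=X_0=0$. For $m\ge1$ we have $h_m\perp g_m$ and

$$f_m=h_m-\varepsilon_ma_mg_m=h_{m+1}+a_{m+1}g_{m+1}. \tag{3}$$

Since $a_{m+1}\ge|\langle f_m,g_m\rangle|=X_ma_m$, it follows that

$$\Delta_m:=\|h_m\|^2-\|h_{m+1}\|^2=a_{m+1}^2-X_m^2a_m^2\ge0,\qquad m\ge0. \tag{4}$$

Thus $\|h_m\|$ is nonincreasing whatever the errors are. This device comes from the work on prescribed coefficients and absolute errors, cf. [VV21, VVS22]. In particular,

$$\sum_m\Delta_m\le\|f\|^2,\qquad \|h_{m+1}\|\le\|f_m\|\le\|h_{m+1}\|+\rho(f_m)\le\|f\|+\rho(f_m). \tag{5}$$

The proof of the Theorem rests on three lemmas.

**LEMMA 2.1.** *Under (2), $a_m\to0$ in probability. Hence $\liminf a_m=0$ almost surely, and $f_m\to0$ in probability whenever $h_m\to0$ almost surely.*

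*Proof.* Iterating (4) gives

$$a_{m+1}^2=\sum_{j=0}^m\Delta_j\prod_{i=j+1}^mX_i^2. \tag{6}$$

For fixed $J$, the terms with $j<J$ tend to zero almost surely by the law of large numbers. The remaining terms add up to at most

$$\Big(\sup_{j\ge J}\Delta_j\Big)\sum_{j=0}^m\prod_{i=j+1}^mX_i^2 .$$

The first factor tends to zero as $J\to\infty$. The second is distributed as a partial sum of the almost surely convergent series $\sum_{n\ge0}X_1^2\cdots X_n^2$, so it is bounded in probability. The last assertion follows from (5). ∎

The next lemma is a form of the argument of Jones [Jo87]. Let $\|u\|_1$ be the infimum of $\sum|c_j|$ over all finite representations $u=\sum c_ju_j$ with $u_j\in\mathcal D$.

**LEMMA 2.2.** *If $\inf_m\rho(f_m)(1+\|f-f_m\|_1)=0$, then $h_m\to0$.*

*Proof.* Along a minimizing sequence of indices, $\rho(f_m)\to0$, and $f_m$ is bounded by (5). So $f_m\to0$ weakly along that sequence, and

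$$\|f_m\|^2\le\langle f_m,f\rangle+\rho(f_m)\|f-f_m\|_1\to0.$$

Now use (5) and the monotonicity of $\|h_m\|$. ∎

To reach the endpoint $\mathbb EX=1$ we use the function

$$\Phi(r)=\log(1+r)+r\log(1+1/r),\qquad\Phi(0)=0.$$

It is increasing and concave, with $\Phi'(r)=\log(1+1/r)$ and $\Phi''(r)=-1/(r(1+r))$.

**LEMMA 2.3.** *Suppose $\mathbb EX\le1$ and put $\gamma=\frac1{12}\mathbb E\min(|X-1|,1)^2$. Then for all $r\ge0$,*

$$\gamma\log(1+r)+\mathbb E\,\Phi\Big(\frac{Xr}{1+r}\Big)\le\Phi(r).$$

*Proof.* Let $0<r\le1$. Then $\Phi''\le-1/(6r)$ on $(0,2r]$. Taylor's formula and concavity give, for all $x\ge0$,

$$\Phi(xr)\le\Phi(r)+r\Phi'(r)(x-1)-\frac r{12}\min(|x-1|,1)^2.$$

Hence $\mathbb E\Phi(Xr)\le\Phi(r)-\gamma r$, which suffices.

Let $r\ge1$. By Jensen's inequality the expectation is at most $\Phi(r/(1+r))$. For $s\ge\frac12$ we have $s\Phi'(s)\ge\frac12\log3>\frac12$. Integration yields $\Phi(r)-\Phi(r/(1+r))\ge\frac12\log(1+r)$, and $\gamma<\frac12$. ∎

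*Proof of Theorem 2.1.* Suppose first that $\mathbb EX\le1$. By (2), $\gamma>0$. Put $B_m=1+\sum_{j\le m}a_j$. Since $|1+\varepsilon_j|a_j\le a_j+a_{j+1}$, we have

$$1+\|f-f_m\|_1\le2B_m+a_{m+1}.$$

By Lemmas 2.1 and 2.2, it is enough to show that $\inf_ma_{m+1}B_m=0$ almost surely.

Fix $c>0$ and let $\Omega_m$ be the event that $a_{j+1}B_j\ge c$ for $0\le j\le m$. Define

$$U_m=1+\gamma\log B_m+\Phi\Big(\frac{a_{m+1}}{B_m}\Big),\qquad V_m=1+\gamma\log B_m+\Phi\Big(\frac{X_ma_m}{B_m}\Big).$$

Lemma 2.3 with $r=a_m/B_{m-1}$ gives $\mathbb E(V_m\mid\mathcal F_{m-1})\le U_{m-1}$.

On $\Omega_m$, write $a=a_{m+1}$, $x=X_ma_m$ and $B=B_m$. Concavity gives $\Phi(x/B)\ge(x/a)\Phi(a/B)$. Using $aB\ge c$ and $a(a-x)\le\Delta_m$, we obtain

$$U_m-V_m\le\frac{a-x}B\Big(1+\log\Big(1+\frac Ba\Big)\Big)\le\frac{\Delta_m}c\Big(1+\log\Big(1+\frac{B^2}c\Big)\Big)\le K\Delta_mV_m,$$

where $K$ depends only on $c$ and $\gamma$. So $U_m\le e^{K\Delta_m}V_m$ on $\Omega_m$, and by (4),

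$$\mathbf 1_{\Omega_m}U_me^{K\|h_{m+1}\|^2}\le\mathbf 1_{\Omega_{m-1}}V_me^{K\|h_m\|^2}.$$

As $h_m$ is $\mathcal F_{m-1}$-measurable, the left-hand side is a nonnegative supermartingale. It is therefore almost surely bounded. On $\bigcap_m\Omega_m$ this makes $B_m$ bounded, so $a_m\to0$, contradicting $a_{m+1}B_m\ge c$. Thus $\bigcap_m\Omega_m$ is a null event for every $c>0$, as required.

If $\mathbb E\varepsilon^2\le1$, the case just treated applies. Moreover, $\|f_m\|^2=\|f_{m-1}\|^2-(1-\varepsilon_m^2)a_m^2$ is a supermartingale, as in [CM25]. It converges almost surely, and the limit must be zero.

Finally, suppose $\varepsilon\le0$ and $f\ne0$. Put $\Lambda_n=X_1\cdots X_n$, and let $\tau$ be the first $n$ with $\Lambda_n<1$. It is almost surely finite by (2). For $1\le n\le\tau$,

$$\langle f,g_n\rangle=a_1,\qquad f_n=f+(\Lambda_n-1)a_1g_n.$$

This follows by induction. If $\Lambda_n>1$, then $g_n$ is the only maximizer for $f_n$ in $\pm\mathcal D$, and $a_{n+1}=\Lambda_na_1$. If $\Lambda_n=1$, then $f_n=f$.

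So $f_\tau$ is obtained from $f$ by one exactly selected step with error $-\Lambda_\tau\in(-1,0]$. Restarting at $\tau$ and repeating, we find a subsequence of residuals that is a run of the algorithm of [GN01] with $t_l=1$ and errors $-q_l$, where the $q_l\in[0,1)$ are independent and identically distributed. By the law of large numbers, (1) holds almost surely. The subsequence tends to zero, hence $h_m\to0$, and Lemma 2.1 applies. ∎

### 2.2. Counter-examples

We now show that these conditions are necessary. In this subsection $\dim\mathcal H=\infty$.

**THEOREM 2.2.** *Assume (2) and $\mathbb E\varepsilon^2>1$. If $\mathcal D$ is an orthonormal basis, there is an $f$ such that $\mathbb P(f_m\to0)=0$ for every realization.*

**THEOREM 2.3.** *Assume (2), $\mathbb E|\varepsilon|>1$ and $\mathbb P(\varepsilon>0)>0$. For each $\eta\in(0,1)$ there are a dictionary $\mathcal D$, which is a frame with bounds $1$ and $2$, and a vector $f\ne0$ such that every realization satisfies*

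$$\mathbb P\Big(\inf_m\|f_m\|\ge(1-\eta)\|f\|\Big)\ge1-\eta.$$

*The dictionary and the vector depend only on $\eta$ and on the law of $\varepsilon$.*

We need two probabilistic lemmas of a standard kind. The first uses Cramér's change of measure.

**LEMMA 2.4.** *Let $Y,Y_1,Y_2,\dots$ be independent, identically distributed and nonnegative. Suppose that $\mathbb E\log Y<0$ and $1<\mathbb EY^\beta<\infty$ for some $\beta>0$. Then there are $\kappa\in(0,\beta)$ and $0<c_0<1<C_0$ with the following properties.*

*(i) $\mathbb EY^{\kappa-\sigma}\le1-c_0\sigma$ for $0\le\sigma\le\kappa/2$.*

*(ii) For all large $L$, with probability at least $c_0L^{-\kappa}$, there is an $n\le C_0\log L$ such that*

$$L\le Y_1\cdots Y_n\le C_0L,\qquad Y_1\cdots Y_l\ge c_0\ \text{ and }\ Y_l\ge(\log L)^{-2/\kappa}\quad(1\le l\le n).$$

*Proof.* The function $\psi(\lambda)=\mathbb EY^\lambda$ is convex and continuous on $(0,\beta]$, and $(\psi(\lambda)-1)/\lambda\downarrow\mathbb E\log Y$ as $\lambda\downarrow0$. Hence $\psi(\kappa)=1$ for some $\kappa<\beta$, and $\psi(\kappa/2)<1$. Convexity gives (i).

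Let $\mathbb Q$ make the $Y_l$ independent with law $y^\kappa\,\mathbb P(Y\in dy)$. Under $\mathbb Q$, the variable $\log Y$ has finite variance and mean $\psi'(\kappa)>0$. Let $n$ be the first index with $Y_1\cdots Y_n>L$. Lorden's inequality [Lor70] states that

$$\mathbb E_{\mathbb Q}\log(Y_1\cdots Y_n/L)\le\mathbb E_{\mathbb Q}(\log^+Y)^2/\mathbb E_{\mathbb Q}\log Y\qquad(L\ge1).$$

By this and the law of large numbers, each of the events

$$Y_1\cdots Y_n>C_0L,\qquad n>C_0\log L,\qquad\inf_lY_1\cdots Y_l<c_0$$

has $\mathbb Q$-probability at most $1/8$ when $C_0$ and $L$ are large and $c_0$ is small. Also $\mathbb Q(Y<\delta)\le\delta^\kappa$. So the $\mathbb Q$-probability that $Y_l<(\log L)^{-2/\kappa}$ for some $l\le C_0\log L$ is at most $C_0/\log L\le1/8$.

Thus $n$ has all the required properties with $\mathbb Q$-probability at least $1/2$, and hence with $\mathbb P$-probability at least $\frac12(C_0L)^{-\kappa}$. Decrease $c_0$ if necessary. ∎

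**LEMMA 2.5.** *Give each step $m$ an $\mathcal F_{m-1}$-measurable label from a countable set. Let $\varepsilon_{i,n}$ be the error at the $n$-th step with label $i$, or a new independent copy of $\varepsilon$ if there is no such step. Then the $\varepsilon_{i,n}$ are independent copies of $\varepsilon$.*

*Proof.* Take finitely many bounded Borel functions $\varphi_{i,n}$. Form the product whose $(i,n)$ factor is $\varphi_{i,n}(\varepsilon_{i,n})$ if that step has occurred by time $m$, and $\mathbb E\varphi_{i,n}(\varepsilon)$ otherwise. This is a bounded martingale in $m$. Letting $m\to\infty$ gives $\mathbb E\prod\varphi_{i,n}(\varepsilon_{i,n})=\prod\mathbb E\varphi_{i,n}(\varepsilon)$. ∎

*Proof of Theorem 2.2.* Apply Lemma 2.4 with $\beta=2$ to $Y=\min(X,M)$, where $M$ is so large that $\mathbb EY^2>1$. Let $\mathcal D=\{e_j\}$. Since $\kappa<2$, we may take $f=\sum_jj^{-1/\kappa}e_j$.

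Label each step by the coordinate it changes. The events $\{\sup_n|\varepsilon_{j,1}\cdots\varepsilon_{j,n}|\ge j^{1/\kappa}\}$ are independent and have probability at least $c_0/j$ for large $j$. Almost surely, infinitely many of them occur.

If $f_m\to0$, no coordinate is left at a nonzero value. So the modulus of the $j$-th coordinate takes all the values $j^{-1/\kappa}|\varepsilon_{j,1}\cdots\varepsilon_{j,n}|$. Infinitely many coordinates then reach modulus at least one, which contradicts $f_m\to0$. ∎

For Theorem 2.3 we move a unit vector through infinitely many orthogonal directions by projecting it on slowly turning hyperplanes $w_k^\perp$. Such transport is familiar from the Equalizer of Livshits and Temlyakov [LT01] and from divergent products of projections [KP17]. The difficulty is to make an exactly greedy algorithm carry it out, in a dictionary fixed before the errors are drawn.

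We use many pairs of nearly parallel atoms $\cos\theta\,e\pm\sin\theta\,w_k$, and give each vector $e$ a small coefficient $d$. With probability about $(d\theta)^\kappa$, the errors inflate this coefficient to about $1/\theta$. If it then changes sign, the algorithm passes to the other atom of the pair, and part of the component along $w_k$ is removed. About $(d\theta)^{-\kappa}$ attempts are needed. Their total energy $d^2(d\theta)^{-\kappa}$ can be made negligible, with $\theta\ll d$, because $\kappa<1$.

*Proof of Theorem 2.3.* Apply Lemma 2.4 to $X$ with $\beta=1$, so that $\kappa<1$. Fix $\nu>0$ with $(2+\nu)\kappa<2$, and $\alpha\in(0,1)$ with $\mathbb P(\alpha\le\varepsilon\le1/\alpha)>0$. Let $S$ be a large integer. All inequalities below hold once $S$ is large enough, and the constants $c,C$ depend only on $\nu$, $\alpha$ and the law of $\varepsilon$.

**The dictionary.** For $k>S^3$ put

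$$d_k=e^{-k^2},\qquad\theta_k=d_k^{1+\nu},\qquad N_k=\big\lceil k^5(d_k\theta_k)^{-\kappa}\big\rceil.$$

The choice of $\nu$ ensures that

$$N_kd_k^2\le k^{-4}. \tag{7}$$

For $s\ge S$ choose an integer $M_s$ with $M_s^{-1/2}\le\theta_{(s+2)^3}$. Take an orthonormal basis of $\mathcal H$ consisting of vectors $e_{k,i}$ ($k>S^3$, $i\le N_k$) and $b_{s,i}$ ($s\ge S$, $i\le M_s$). Put $v_s=M_s^{-1/2}\sum_ib_{s,i}$.

*Stage $s$* is the set of integers $k$ with $s^3<k\le(s+1)^3$. Let $n_s$ be its size and $\phi_s=\pi/(2n_s)$. For $k=s^3+l$ in stage $s$, define

$$p_k=\cos(l\phi_s)v_s+\sin(l\phi_s)v_{s+1},\qquad w_k=-\sin(l\phi_s)v_s+\cos(l\phi_s)v_{s+1}.$$

The dictionary $\mathcal D$ consists of all the $b_{s,i}$ and all the *pairs*

$$g_{k,i}^\pm=\cos\theta_k\,e_{k,i}\pm\sin\theta_k\,w_k.$$

We call $k$ the *index* of the pair, and the modulus of the inner product of the residual with $e_{k,i}$ its *height*. For $u\in\mathcal H$,

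$$\sum_{g\in\mathcal D}\langle u,g\rangle^2=\sum_{s,i}\langle u,b_{s,i}\rangle^2+2\sum_{k,i}\cos^2\theta_k\langle u,e_{k,i}\rangle^2+2\sum_kN_k\sin^2\theta_k\langle u,w_k\rangle^2.$$

By (7) the last term is at most the first, so $\mathcal D$ is a frame with bounds $1$ and $2$. Let

$$f=v_S+\sum_{k,i}d_ke_{k,i}.$$

Then $1\le\|f\|\le2$, and $\|f\|\to1$ as $S\to\infty$.

Consider any realization. Let $T_k$ be the first $m\ge0$ with $\rho(f_m)\le2d_k$. These stopping times are almost surely finite by Lemma 2.1, and $T_{S^3+1}=0$. At time $T_k$ every height is at most $3d_k$. *Phase $k$* consists of the steps $T_k<m\le T_{k+1}$.

Fix $k$, let $s$ be its stage, and put $\xi=k^{-2}$. Call an index $j\le k$ *recent* if it belongs to stage $s-1$ or $s$.

**Step 1: the atoms that can be selected.** For recent $j$ we have $j/k\ge((s-1)/(s+1))^3$. Hence $\theta_j\le\frac14e^{-k}d_{k+1}$ for recent $j$, and also for $j>k$. If $m\le T_{k+1}$, then $a_m>2d_{k+1}$, and (5) gives $\|f_{m-1}\|\le2+a_m\le2a_m/d_{k+1}$. Therefore

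$$\theta_j\|f_{m-1}\|\le\tfrac12e^{-k}a_m\qquad(m\le T_{k+1};\ j\text{ recent or }j>k). \tag{8}$$

Until a pair of index $j>k$ is first selected, its inner products with $f_{m-1}$ have modulus at most $d_{k+1}+\theta_j\|f_{m-1}\|$. By (8) this is less than $a_m$. So no such pair is selected up to time $T_{k+1}$.

Similarly, let $r\ge s$. Until one of the $b_{r,i}$ is selected, the component of the residual in their span is a multiple of $v_r$. Thus $|\langle f_{m-1},b_{r,i}\rangle|\le M_r^{-1/2}\|f_{m-1}\|<a_m$, and none of them is selected up to time $T_{k+1}$.

We record three consequences.

* At time $T_k$, no pair of index $k$ has been selected.
* Apart from recent pairs, every atom selected in phase $k$ is orthogonal to $v_s$, $v_{s+1}$ and all $e_{k,i}$.
* $\langle f_{T_{k+1}},v_{s+2}\rangle=0$.

**Step 2: the heights.** Suppose step $m$ of phase $k$ selects a pair of recent index $j$ and height $x$. Then

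$$a_m=x\cos\theta_j+|\langle f_{m-1},w_j\rangle|\sin\theta_j.$$

By (8), $a_m\cos\theta_j=(1+\delta)x$ with $|\delta|\le e^{-k}$. The new height is $x'=|x-(1+\varepsilon_m)a_m\cos\theta_j|$. Hence

$$x/2\le a_m\le2x,\qquad|x'-X_mx|\le e^{-k}(1+X_m)x. \tag{9}$$

A height changes only when its own pair is selected.

**Step 3: earlier pairs have little effect.** Let $I_k$ be the sum of $\theta_j|1+\varepsilon_m|a_m$ over the steps $m$ of phase $k$ that select a pair of recent index $j<k$. We claim that

$$\mathbb P(I_k>\xi)\le k^{-2}. \tag{10}$$

Put $\lambda=\kappa-k^{-2}\in(0,1)$. By Lemma 2.4(i),

$$\mathbb E\big(X+e^{-k}(1+X)\big)^\lambda\le1-c_0k^{-2}+Ce^{-\lambda k}\le1-\tfrac12c_0k^{-2}.$$

Fix one of these pairs. Let $x_n$ be its height just before its $n$-th selection in phase $k$, with $x_n=0$ if there is none. Then $x_1\le3d_k$. Whether step $m$ is such a selection is decided by $\mathcal F_{m-1}$, so (9) gives

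$$\mathbb Ex_n^\lambda\le(1-\tfrac12c_0k^{-2})^{n-1}(3d_k)^\lambda.$$

Summing over selections and pairs, and using the subadditivity of $t\mapsto t^\lambda$, we get

$$\mathbb EI_k^\lambda\le Ck^2\sum_{j<k}N_j(\theta_jd_k)^\lambda\le Ck^7\sum_{j<k}(d_j\theta_j)^{-1/k^2}\Big(\frac{d_k}{d_j}\Big)^\lambda\le Ck^8e^{-\kappa k}.$$

The last inequality uses $(d_j\theta_j)^{-1/k^2}\le e^{2+\nu}$ and $d_k/d_j\le e^{1-2k}$. Markov's inequality yields (10).

**Step 4: many large sign changes occur.** Call step $m$ of phase $k$ *useful* if it selects a pair of index $k$ and

$$\alpha\le\varepsilon_m\le1/\alpha,\qquad\tfrac14k^{-3}\le\theta_ka_m\le4C_0k^{-3}.$$

We claim that

$$\mathbb P(\text{phase $k$ has fewer than $k^4$ useful steps})\le k^{-2}. \tag{11}$$

Let $\varepsilon_{i,1},\varepsilon_{i,2},\dots$ be the errors attached by Lemma 2.5 to the $i$-th pair of index $k$. Put $L=k^{-3}/(d_k\theta_k)$. Call the pair *good* if the sequence $|\varepsilon_{i,l}|$ has the property in Lemma 2.4(ii) and, for the least such $n$, we have $\alpha\le\varepsilon_{i,n+1}\le1/\alpha$.

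The pairs are good independently, each with probability at least $cL^{-\kappa}$. The number of good pairs is thus binomial with mean at least $ck^5$. By Chebyshev's inequality, it is at least $k^4$ with probability at least $1-k^{-2}$.

Take a good pair. Suppose it has been selected $l\le n$ times in phase $k$. By (9), its height is

$$d_k\prod_{r=1}^l|\varepsilon_{i,r}|(1+\delta_r),\qquad|\delta_r|\le e^{-k}\big(1+(\log L)^{2/\kappa}\big).$$

Since $n\le C_0\log L$ and $\log L\le(2+\nu)k^2$, the product of the factors $1+\delta_r$ lies in $[\frac12,2]$. The height is therefore at least $c_0d_k/2>3d_{k+1}$, so the phase has not ended.

As the phase is finite, the pair is selected at least $n+1$ times in it. Just before selection number $n+1$, its height lies in $[\frac12d_kL,\,2C_0d_kL]$. By (9) that step is useful. This proves (11).

**Step 5: useful steps remove the component along $w_k$.** Suppose that $I_k\le\xi$ and that phase $k$ has at least $k^4$ useful steps. We show that

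$$|\langle f_{T_{k+1}},w_k\rangle|\le5\xi. \tag{12}$$

Let $P$ be the orthogonal projection on the span of $w_k$ and the $e_{k,i}$, $i\le N_k$. Let $Z_m$ be the distance from $Pf_m$ to the union of the lines $\mathbb Rg_{k,i}^\pm$. Thus

$$Z_m^2=\|Pf_m\|^2-\max_{i,\pm}\langle f_m,g_{k,i}^\pm\rangle^2,$$

and $Z_{T_k}\le3$ by (5). A step that selects a pair of index $k$ moves $Pf_{m-1}$ parallel to a nearest line, so it does not increase $Z$. By Step 1, the other steps of the phase increase $Z$ by at most $I_k$ in total.

Among the pairs of index $k$, only one of greatest height can be selected. By induction, at most one of them has height above $d_k$ at any time. So whenever one is selected, all the others have height at most $d_k$.

Consider a useful step $m$, and write $\theta=\theta_k$. With suitable signs $e=\pm e_{k,i}$ and $w=\pm w_k$, we have

$$g_m=\cos\theta\,e+\sin\theta\,w,\qquad x=\langle f_{m-1},e\rangle\ge0,\qquad y=\langle f_{m-1},w\rangle\ge0.$$

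Put $g^\perp=-\sin\theta\,e+\cos\theta\,w$. The component of $f_{m-1}$ in the plane of $e$ and $w$ is $a_mg_m+zg^\perp$, where

$$z=y\cos\theta-x\sin\theta\ge-2\theta a_m\ge-\xi.$$

Moreover, $Z_{m-1}^2=R^2+z^2$, where $R^2$ is the sum of the squares of the other heights of index $k$. By (7), $R\le\xi$. If $Z_{m-1}\ge3\xi$, it follows that $z\ge2\xi$ and $z\ge Z_{m-1}/2$.

After the step, the component in this plane is $-\varepsilon_ma_mg_m+zg^\perp$. Its distance to the line through the other atom, $\cos\theta\,e-\sin\theta\,w$, equals

$$|z\cos2\theta-\zeta|,\qquad\text{where }\zeta=\varepsilon_ma_m\sin2\theta\in[\tfrac14\alpha k^{-3},\,\xi].$$

This is where the positive sign of $\varepsilon_m$ is needed. If $Z_{m-1}\ge3\xi$, we obtain

$$Z_m^2\le R^2+(z-\zeta)^2\le Z_{m-1}^2-\zeta z,$$

and hence $Z_{m-1}-Z_m\ge\zeta/4\ge\alpha k^{-3}/16$.

There cannot be $k^4$ such decreases, since $\alpha k/16>3+\xi$. So $Z_m<3\xi$ for some $m\in[T_k,T_{k+1}]$, and then $Z_{T_{k+1}}\le4\xi$. Consequently $\|Pf_{T_{k+1}}\|\le4\xi+2d_{k+1}\le5\xi$, which gives (12).

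**Step 6: the norm is retained.** By (10) and (11), the assumptions of Step 5 hold for all $k$ with probability at least $1-2\sum_{k>S^3}k^{-2}$. We work on this event, and put $A_k=\langle f_{T_k},p_k\rangle$.

The pairs of index $k$ are orthogonal to $p_k$. By Step 1,

$$\langle f_{T_{k+1}},p_k\rangle\ge A_k-I_k\ge A_k-k^{-2}.$$

Let $\phi$ be the angle of the stage containing $k+1$. Then $p_{k+1}=\cos\phi\,p_k+\sin\phi\,u$, where $u=w_k$ if $k+1$ is in stage $s$, and $u=v_{s+2}$ otherwise. By (12) and Step 1,

$$A_{k+1}\ge A_k\cos\phi-6k^{-2}.$$

Since $A_{S^3+1}=\cos\phi_S$, every $A_k$ is at least

$$A_*=\prod_{s\ge S}(\cos\phi_s)^{n_s}-6\sum_{j>S^3}j^{-2}.$$

We have $\sum_sn_s\phi_s^2=\frac{\pi^2}4\sum_sn_s^{-1}<\infty$, so $A_*\to1$ as $S\to\infty$.

By (5), $\|h_{T_k+1}\|\ge A_*-2d_k$. Every phase is nonempty, so $T_k\to\infty$. Monotonicity now gives $\|f_m\|\ge\|h_{m+1}\|\ge A_*$ for every $m$. A large enough $S$ completes the proof. ∎

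## 3. RAGA IN STRUCTURED DICTIONARIES

The frame of Theorem 2.3 contains distinct lines at arbitrarily small angles. The next result shows that every counter-example to convergence in probability must do so. Define the coherence of $\mathcal D$ by

$$\mu=\sup\{|\langle g,g'\rangle|:g,g'\in\mathcal D,\ g\ne\pm g'\}.$$

**THEOREM 3.1.** *Assume (2). Then RAGA($\mathcal D$) converges in probability in each of the following cases:*

*(a) $\mu<1$;*

*(b) $\mathcal H$ is an orthogonal sum of finite-dimensional spaces $\mathcal W_j$, and $\mathcal D\subset\bigcup_j\mathcal W_j$.*

*Proof.* By Lemma 2.1 it suffices to show that $h_m\to0$ almost surely.

(a) Choose $q\in(0,1)$ with $p=\mathbb P(X\le q)>0$, and an integer $L$ with $84q^L/(1-q)<1-\mu^2$. Call $m\ge2$ a *switch* if $g_m\ne\pm g_{m-1}$. We claim that if $m$ is a switch and $X_m,\dots,X_{m+L-1}\le q$, then

$$\sum_{j=m-1}^{m+L-1}\Delta_j\ge q^{2L}a_m^2. \tag{13}$$

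Suppose not, and write $a=a_m>0$. By (4), $a_{m+l}\le2q^la$ for $0\le l\le L$. Put $u=f_{m+L-1}$, so that $\rho(u)\le2q^La$ and $\|u\|\ge\|h_{m+L}\|$. For both $h=h_{m-1}$ and $h=h_m$, formula (3) gives

$$\|h-u\|_1\le a+2\sum_{l<L}a_{m+l}\le\frac{5a}{1-q}.$$

Hence

$$\|h-u\|^2=\|h\|^2-\|u\|^2-2\langle u,h-u\rangle\le q^{2L}a^2+\frac{20q^La^2}{1-q}<\frac{1-\mu^2}4a^2.$$

But $h_{m-1}-h_m=ag_m+\varepsilon_{m-1}a_{m-1}g_{m-1}$ has norm at least $a\sqrt{1-\mu^2}$. This contradiction proves (13).

Whether $m$ is a switch is decided by $\mathcal F_{m-1}$. Taking expectations in (13) and summing, we get

$$p^Lq^{2L}\,\mathbb E\sum_{m\text{ a switch}}a_m^2\le(L+1)\|f\|^2.$$

If there are finitely many switches, then $h_m$ is eventually a constant $h$. Since $\rho(h)\le2\liminf a_m=0$, we have $h=0$.

Otherwise let $m_1=1$, let $m_2<m_3<\cdots$ be the switches, and put $\alpha_l=a_{m_l}$. Almost surely $\{\alpha_l\}\in\ell^2$. The difference $f_{m_l-1}-f_{m_{l+1}-1}$ is a multiple of $g_{m_l}$, with coefficient of modulus at most $\alpha_l+\alpha_{l+1}$. Thus

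$$\|f-f_{m_l-1}\|_1\le2\sum_{j\le l}\alpha_j=O(\sqrt l).$$

Since $\liminf\sqrt l\,\alpha_l=0$, Lemma 2.2 applies.

(b) Let $P_j$ be the orthogonal projection on $\mathcal W_j$. Applying (4) to the steps made in $\mathcal W_j$, we see that $\|P_jf_m\|^2-\rho(P_jf_m)^2$ is nonincreasing in $m$.

Consider the times $m$ with $\rho(f_m)=\min_{n\le m}\rho(f_n)$. Almost surely there are infinitely many of them, and $\rho(f_m)\to0$ along them. At such a time, $\rho(P_jf_m)\le\rho(P_jf)$ for every $j$. This is clear if $\mathcal W_j$ has not been used. If it was first used at step $n\le m$, then $\rho(P_jf)=\rho(f_{n-1})\ge\rho(f_m)$.

Hence $\|P_jf_m\|\le\|P_jf\|$ at these times. Along them $P_jf_m\to0$ for each $j$, because $\dim\mathcal W_j<\infty$. Dominated convergence gives $f_m\to0$ along these times, so $h_m\to0$. ∎

**EXAMPLE 3.1.** Every Riesz basis of unit vectors has $\mu<1$. So does the whole library of Walsh wavelet packets in $L^2[0,1)$. Indeed, distinct packets of the same scale are orthogonal. Packets of different scales have constant modulus on dyadic intervals of different lengths, so $\mu\le2^{-1/2}$. Case (b) is the class of dictionaries in [GN01, Theorem 3.1].

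## 4. ERROR MODELS

### 4.1. Uniformly Distributed Errors

Let $\varepsilon$ be uniform on $[-M,M]$. Condition (1) covers $M<1$. Since

$$\mathbb E\varepsilon^2=M^2/3,\qquad\mathbb E|\varepsilon|=M/2,\qquad\mathbb E\log|\varepsilon|=\log M-1,$$

our results give the following picture.

| Range | Behaviour |
|---|---|
| $M\le\sqrt3$ | Almost sure convergence in every dictionary. |
| $\sqrt3<M\le2$ | Convergence in probability in every dictionary. Almost sure convergence fails in an orthonormal basis. |
| $2<M<e$ | Convergence in probability whenever $\mu<1$. It fails in some frame. |
| $M\ge e$ | Almost sure convergence fails in dimension one. |

### 4.2. Convergence in the Mean

On the line, $\mathbb E|f_m|^p\to0$ for all $f$ exactly when $\mathbb E|\varepsilon|^p<1$. We can say for which $p$ this scalar test remains valid in general.

**COROLLARY 4.1.** *If $p\ge1$ and $\mathbb E|\varepsilon|^p<1$, then $\mathbb E\|f_m\|^p\to0$ for every realization of RAGA in every dictionary. For each $p\in(0,1)$ this statement is false.*

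*Proof.* Let $p\ge1$. Then (2) holds and $\mathbb EX<1$, so $f_m\to0$ in probability. By (5) and (6), $\|f_m\|$ is stochastically dominated by $\|f\|(1+\sum_{n\ge0}X_1\cdots X_n)$. This variable is in $L^p$ by Minkowski's inequality, so the variables $\|f_m\|^p$ are uniformly integrable.

For $p<1$, let $\varepsilon$ take the values $0$ and $M$ with equal probability, where $2<M<2^{1/p}$. Then $\mathbb E|\varepsilon|^p<1$, and Theorem 2.3 applies. ∎

### 4.3. Weak Selection

Exact selection cannot simply be dropped from Theorem 2.1. Let $\mathcal D$ be the unit circle in $\mathbb R^2$, and always select an atom with $\langle f_{m-1},g_m\rangle=\frac12\|f_{m-1}\|$. Let $\varepsilon=5$ with probability $1/6$ and $\varepsilon=0$ otherwise, so that $\mathbb E|\varepsilon|=5/6$. Each step multiplies $\|f_m\|^2$ by $7$ or by $3/4$, respectively. Since $7(3/4)^5>1$, we have $\|f_m\|\to\infty$ almost surely.

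## 5. CONCLUSION

With exact selection and independent, identically distributed errors satisfying (2), the bound $|\varepsilon_m|\le1$ of [GN01] can be replaced by $\mathbb E\varepsilon^2\le1$ for almost sure convergence, and by $\mathbb E|\varepsilon|\le1$ for convergence in probability. For arbitrary dictionaries, the first condition is always necessary, and the second is necessary as soon as positive errors can occur. The obstruction in the second case requires nearly parallel atoms.

We have not treated errors of infinite mean. Nor have we determined the threshold for convergence in probability under weak selection, which by Section 4.3 can be different.
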